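\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\B}{\mathcal{B}}
\newcommand{\Cost}{\mathsf{Cost}}
\newcommand{\Est}{\mathsf{Est}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{Quantum Time--Space Tradeoffs for Constructing\\
Near-Minimum Binary Decision Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
The size of an ordered binary decision diagram (OBDD) depends heavily on its
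variable ordering. Given the truth table of a function of $n$ variables, the
algorithm of Friedman and Supowit builds a minimum OBDD in $O^*(3^n)$ time and
space, and Tani's quantum algorithm does so in $O^*(2.77286^n)$ time and space.
This paper studies how time $T$ can be traded against space $S$ when the input is
read-only and the output is write-only. For every fixed $\eps>0$, we give a
quantum algorithm that builds an OBDD within a factor $1+\eps$ of the minimum size
in time $2^{3n/2+o(n)}=O(2.829^n)$ with only $n^{O(1)}$ qubits. We then prove,
without any complexity hypothesis, that writing out the reduced OBDD under any
ordering requires $T^2S\ge 2^{3n-o(n)}$ quantumly and $TS\ge 2^{2n-o(n)}$
classically, provided that each node is written together with an input that
reaches it. For this output format, our algorithm thus has the optimal time--space
product up to a factor $2^{o(n)}$. Without the proviso, the lower bounds hold with
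$S+2^{n/2}$ in place of $S$, which still yields a provable quantum speedup for
approximate minimization at equal space. For exact minimization, we obtain the
time--space product $O(4.21^n)$, which does not match the lower bound.
\end{abstract}

\section{Introduction}

\subsection{Background}

\paragraph{Ordered binary decision diagrams.}
An ordered binary decision diagram (OBDD) represents a Boolean function by a
directed acyclic graph in which all paths read the variables in a common
order~\cite{Bry86,Weg00}. Once the ordering is fixed and equal subgraphs are
merged, the diagram is canonical, and this has made it a standard tool in
verification and circuit design. Its size can change exponentially with the
ordering, so choosing the ordering is the main step in constructing it.

Friedman and Supowit~\cite{FS90} construct a minimum OBDD for a function of $n$
variables by dynamic programming in $O^*(3^n)$ time and space, where $O^*$ hides
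factors polynomial in $n$. We know of no classical algorithm with a smaller base,
even if the size is allowed to exceed the minimum by a constant factor.

\paragraph{Quantum speedups and their memory.}
Building on the quantum dynamic programming of Ambainis et al.~\cite{ABI19},
Tani~\cite{Tani25} reduced the time and space to $O^*(2.77286^n)$. His algorithm
keeps exponentially large tables in quantum random access memory (QRAM), and its
speedup is relative to the best \emph{known} classical algorithm. Two of the
questions that he left open concern these points.
\begin{enumerate}
\item How small can the product $TS$ of time and space be? It is $O^*(9^n)$ for
the algorithm of~\cite{FS90} and $O^*(7.68875^n)$ for his.
\item Is there a lower bound, possibly a conditional one, beyond the
$\Omega(2^n)$ cost of reading the truth table?
\end{enumerate}
Conditional answers to the second question have become less informative, since
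standard hypotheses such as the Exponential Time Hypothesis and the Hyperclique
Hypothesis have recently been reported to be false (see~\cite{Tan26,Fis26}). We
therefore look for unconditional ones.

\subsection{Our Results}

As usual for time--space tradeoffs, the truth table is read through an oracle, the
output is a write-only stream, and neither counts toward the space. As
in~\cite{Tani25}, an OBDD is always \emph{reduced}. We write $\B(f,\pi)$ for the
OBDD of $f$ under the ordering $\pi$.

An algorithm outputs an OBDD as a \emph{listing}, which has one record for each
node, giving the name of the node, its variable and the names of its children. The
names and the order of the records are up to the algorithm. The listing is
\emph{annotated} if each record also contains an assignment whose path visits the
node. All our algorithms produce annotated listings. Those of~\cite{FS90,Tani25}
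can do so at no extra cost, because they create each node while processing a
partial assignment that leads to it.

Our first result is that a nearly minimum OBDD can be built faster than $3^n$
without any large table.

\begin{theorem}\label{th:upper}
There is a quantum algorithm that, given $\eps\in(0,1]$ and the truth table of
$f\colon\{0,1\}^n\to\{0,1\}$, outputs an ordering $\pi$ and an annotated listing
of $\B(f,\pi)$ whose size is at most $1+\eps$ times the minimum. It runs in time
$\eps^{-3}2^{3n/2+O(\sqrt n)}$ and space $n^{O(1)}$, and has exponentially small
error probability. An exactly minimum OBDD can be output in time $O(4.21^n)$ with
the same space and error bounds.
\end{theorem}

Apart from the input oracle, these algorithms need no QRAM. If $f$ is given by a
polynomial-size circuit, they are ordinary quantum circuits on polynomially many
qubits. Our second result is a lower bound. It holds however good or bad the
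chosen ordering is, so it covers both exact and approximate minimization.

\begin{theorem}\label{th:lower}
Consider an algorithm with time $T$ and space $S$ that, for every $f$, outputs
with probability at least $2/3$ a listing of $\B(f,\pi)$ for an ordering $\pi$ of
its choice. Put $S^\star=S$ if its listings are annotated, and
$S^\star=S+2^{n/2}$ otherwise. Then
\[
T^2S^\star\ge 2^{3n-O(\log^2n)}\ \text{ if the algorithm is quantum},\qquad
TS^\star\ge 2^{2n-O(\log^2n)}\ \text{ if it is classical.}
\]
\end{theorem}

In either format, the time must therefore exceed $2^n$ by an exponential factor
whenever $S\le 2^{(1-\Omega(1))n}$. Since $TS\ge T\sqrt S$, the two theorems
determine the best time--space product for approximate minimization with annotated
output.

\begin{corollary}\label{cor:product}
Fix $\eps>0$. The smallest time--space product of a bounded-error quantum
algorithm that outputs an annotated listing of an OBDD of size at most $1+\eps$
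times the minimum is $2^{3n/2\pm o(n)}$. Every bounded-error classical algorithm
for this task has time--space product at least $2^{2n-o(n)}$.
\end{corollary}

A provable quantum speedup remains even if the classical algorithm is not asked
for annotations.

\begin{theorem}\label{th:separation}
Fix $\eps>0$. In the QRAM model, a listing of an OBDD of size at most $1+\eps$
times the minimum can be output with bounded error in time $O(2.696^n)$ and space
$O(1.348^n)$. Every bounded-error classical algorithm that outputs such a listing,
annotated or not, in space $O(2^{n/2})$ needs time $\Omega(2.828^n)$.
\end{theorem}

Theorem~\ref{th:lower} rests on a result of independent interest: a quantum
algorithm that removes the duplicates from a list of length $N$ in space
$S\ge\log N$ satisfies $T^2S=\Omega(N^3)$, whatever the order and the timing of
its outputs (Theorem~\ref{th:list}).

These results have two limits. The lower bounds concern constructing the diagram,
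and say nothing about outputting only the ordering. Also, for exact minimization
with annotated output, we place the best quantum time--space product only between
$2.828^n$ and $4.21^n$.

\subsection{Technical Outline}

Quantum divide-and-conquer finds the best ordering in polynomial space with
$2^{n+o(n)}$ evaluations of the width of a level. The width is essentially the
number of distinct rows of a $K\times L$ matrix with $KL=2^n$. The usual way to
estimate such a number is to hash the rows, but computing a hash value takes $L$
queries, whereas comparing two rows takes only about $\sqrt L$. We therefore use
comparisons alone, and count the sampled rows that have no earlier copy. A row
with many earlier copies is rejected quickly, and few sampled rows have few
earlier copies. A search that exploits this estimates the width in time about
$\sqrt{KL}=2^{n/2}$.

For the lower bound, we use the fact that a reduced OBDD has exactly one node for
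each distinct subfunction. Consider a random list in which the multiplicity of
each value is a Poisson variable of mean one. Among the distinct values,
multiplicity one is twice as common as multiplicity two. In contrast, a value
that an algorithm has just seen in the list has multiplicity one plus a Poisson
variable, so that one and two are equally likely. A value that it has not seen may
not occur at all. We choose a weight for each multiplicity so that neither kind of
output gains weight on average, although the correct output has exponentially
large weight.

The main step is to show that quantum queries cannot do much better: after $q$
queries to a list of length $N$, the expected weight of the output is at most
$4e^{O(q^2/N)}$. We bound the weight in terms of how the state changes, on
average, when a value is inserted at a random position. A query at one position
affects only a $1/N$ fraction of that average, so this quantity grows slowly.
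Cutting the computation into slices of about $\sqrt{NS}$ queries then gives the
tradeoff.

\subsection{Related Work}

The polynomial-space recursion over subsets goes back to Gurevich and
Shelah~\cite{GS87}; its OBDD form is the divide-and-conquer lemma
of~\cite{Tani25}. Quantum time--space upper bounds for ordering problems whose
costs can be evaluated in polynomial time are given
in~\cite{CVZZ26,Dal26,Miy26}. The bound of $2^{n+o(n)}$ evaluations in polynomial
space is standard in that setting, and our algorithmic contribution lies in
evaluating the costs. Montanaro~\cite{Mon16} estimates the number of distinct
elements quantumly when an element can be read with one query. Our search lemma is
a simple form of the variable-time search of Ambainis~\cite{Amb10}. The batched
search in Section~\ref{sec:write} follows an idea of D\"urr et al.~\cite{DHHM06}.

Slicing a computation to prove a time--space tradeoff is due to Borodin and
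Cook~\cite{BC82}. Beame~\cite{Bea91} used it to prove $TS=\Omega(N^2)$ for listing
the elements that occur exactly once, and our classical bound for lists is a close
relative of his. Klauck, \v{S}palek and de Wolf~\cite{KSW07} adapted the method to
quantum algorithms by starting each slice in the maximally mixed state, and proved
$T^2S=\Omega(N^3)$ for sorting with outputs at fixed places in the circuit.
Hamoudi and Magniez~\cite{HM23} proved $T^3S=\Omega(k^3N)$ for finding $k$
collision pairs, and Beame, Kornerup and Whitmeyer~\cite{BKW24} proved tradeoffs
for matrix problems. Magniez and Zur~\cite{MZ26} treat collision finding and
element distinctness for label-symmetric algorithms. Our progress measure is in
the spirit of the multiplicative adversary method~\cite{Spa08}, the lower bound
for index erasure~\cite{AMRR11} and compressed oracles~\cite{Zha19}, but the proof
uses none of their machinery.

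\subsection{Organization}

Section~\ref{sec:prelim} fixes the notation and the model. Section~\ref{sec:alg}
gives the algorithms. Section~\ref{sec:list} proves the tradeoff for duplicate
removal, and Section~\ref{sec:obdd} transfers it to OBDDs.
Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic Terminology}

Let $[n]=\{1,\dots,n\}$. The symbol $\log$ denotes the binary logarithm and
$\mathbf H$ the binary entropy function. We use the following tail bound.

\begin{lemma}[Bellare and Rompel~\cite{BR94}]\label{lm:tail}
Let $t\ge4$ be even, and let $X$ be a sum of $t$-wise independent random variables
with values in $[0,1]$. If $\mu=\E X$ and $A>0$, then
$\Pr[|X-\mu|\ge A]\le 8\bigl((t\mu+t^2)/A^2\bigr)^{t/2}$.
\end{lemma}

Take $A=2\sqrt{t\mu}+2t$ and note that $2\sqrt{t\mu}\le\eta\mu+t/\eta$. It follows
that, with probability at least $1-8\cdot2^{-t}$,
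\begin{equation}\label{eq:tail}
|X-\mu|\le\eta\mu+3t/\eta\qquad\text{for all }\eta\in(0,1].
\end{equation}

\subsection{Ordered Binary Decision Diagrams}

We follow the conventions of~\cite{FS90,Tani25}. An ordering is a permutation
$\pi$ of $[n]$, where $x_{\pi[n]}$ is read first and $x_{\pi[1]}$ last. The
diagram $\B(f,\pi)$ has two terminal nodes, which represent the constants. A node
at \emph{level} $\ell\in[n]$ is labeled with $x_{\pi[\ell]}$ and has a $0$-child
and a $1$-child at lower levels or among the terminals. The root represents $f$,
and the $c$-child of a node represents the function obtained by substituting $c$
for its variable. The diagram is reduced, meaning that no two nodes represent the
same function. Its \emph{size} is the number of non-terminal nodes.

For $I\subseteq[n]$, the \emph{matrix of $I$} has $K=2^{n-|I|}$ rows and
$L=2^{|I|}$ columns. The rows are indexed, in lexicographic order, by the
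assignments $b$ to the variables outside $I$, and row $b$ is the truth table of the
resulting subfunction. Rows with equal contents are \emph{copies} of each other.
The \emph{rank} of row $b$ is the number of its copies $b'\le b$, including $b$
itself. For a given $i\in I$, a row is \emph{live} if its subfunction depends on
$x_i$, and a \emph{leader} is a live row of rank one. Let $\Cost(I,i)$ be the
number of leaders.

\begin{lemma}[\cite{FS90}; {\cite[Sec.~3.1]{Weg00}}]\label{lm:structure}
Let $I=\{\pi[1],\dots,\pi[\ell]\}$ and $i=\pi[\ell]$. The nodes at level $\ell$ of
$\B(f,\pi)$ represent exactly the subfunctions of the leaders for $(I,i)$. The path
of an assignment visits such a node if and only if the node represents the row
that the assignment selects. In particular, the size of $\B(f,\pi)$ is
$\sum_{\ell=1}^n\Cost(\{\pi[1],\dots,\pi[\ell]\},\pi[\ell])$.
\end{lemma}

\begin{definition}[Listings]
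A \emph{listing} of $\B(f,\pi)$ assigns distinct names of length $n^{O(1)}$ to the
nodes, with two reserved names for the terminals. It contains, in any order,
exactly one record for each non-terminal node, consisting of the node's name, its
variable and the names of its two children. The listing is \emph{annotated} if
each record also contains an assignment in $\{0,1\}^n$ whose path visits the node.
\end{definition}

\subsection{Quantum Computation}

The input is accessed through the oracle $\ket{p,z}\mapsto\ket{p,z\oplus f(p)}$.
The space $S$ counts all qubits and classical bits of working memory, and the time
$T$ counts gates and queries. In the \emph{QRAM model}, the working memory can also
be read and written at addresses in superposition.

For the lower bounds we allow more. An algorithm consists of $T$ steps on $S$
qubits. Each step is a query followed by an arbitrary input-independent quantum
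operation, which may emit one record depending on a measurement outcome. This
covers the QRAM model, and the times at which records are emitted may depend on
the input. Classical randomized algorithms are defined in the same way with $S$
bits.

\begin{lemma}[Search and minimum finding~\cite{BHMT02,DH96}]\label{lm:search}
Let a search space have size $U=2^{O(n)}$. If $j$ of its elements are marked, one
can find a marked element, or report that there is none, with
$O^*(\sqrt{U/\max\{j,1\}})$ tests and without knowing $j$. The first minimizer of a
function can be found with $O^*(\sqrt U)$ evaluations. Both algorithms use
$n^{O(1)}$ additional qubits and have error probability at most $2^{-n^2}$.
\end{lemma}

Hence one can compare two rows lexicographically, or test whether a row is live,
in time $O^*(\sqrt L)$. Each subroutine that we call in superposition computes a
fixed function of its arguments. We reduce its error to $2^{-n^2}$, copy its answer
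and uncompute it, so that its workspace can be reused. There are $2^{O(n)}$ calls
in total, so we may treat them as exact. Each level of nesting multiplies the time
by $n^{O(1)}$ and adds $n^{O(1)}$ to the space.

\section{Quantum Algorithms in Small Space}\label{sec:alg}

\subsection{Estimating the Width of a Level}

The following lemma searches for an element that passes a sequence of tests, where
the expensive tests are reached by few elements.

\begin{lemma}[cf.~\cite{Amb10}]\label{lm:filter}
Let $m=2^{O(n)}$ be a power of two and let
$[m]=A_0\supseteq A_1\supseteq\dots\supseteq A_d$, where $1\le d\le n$. Suppose
that we know numbers $m=a_0\ge a_1\ge\dots\ge a_{d-1}\ge1$ with $|A_j|\le a_j$, and
that membership in $A_j$ can be tested in time $\tau_j\ge n$ and polynomial space.
Then one can decide whether $A_d$ is empty in polynomial space and time
$O^*\bigl(5^d\sum_{j=1}^d\tau_j\sqrt{a_{j-1}}\bigr)$.
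\end{lemma}

\begin{proof}
For each $j<d$ we construct a circuit $C_j$ that prepares a state in which all
elements of $A_j$ have the same amplitude
$\alpha_j\in[5^{-j}a_j^{-1/2},\,a_j^{-1/2}]$. The circuit $C_0$ prepares the
uniform superposition. For $j\ge1$, let $r$ be the largest odd integer not
exceeding $\sqrt{a_{j-1}/a_j}$, so that $r\ge\frac13\sqrt{a_{j-1}/a_j}$. The
circuit $C_j$ applies $C_{j-1}$ and then $(r-1)/2$ rounds of amplitude
amplification toward $A_j$.

If $A_j$ is empty, there is nothing to check. Otherwise let
$\sin\theta=\alpha_{j-1}\sqrt{|A_j|}$, which is at most $1/r$. Then
$r\theta\le\pi/2$, and the amplitudes on $A_j$ are multiplied by
$\sin(r\theta)/\sin\theta\in[2r/\pi,r]$. Since $2/(3\pi)>1/5$, the new amplitude
lies in the stated range.

The time $T_j$ of $C_j$ satisfies $T_j\le r(T_{j-1}+O(\tau_j))$, and hence
$T_j\sqrt{a_j}\le T_{j-1}\sqrt{a_{j-1}}+O(\tau_j\sqrt{a_{j-1}})$. If $A_d$ is not
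empty, it has amplitude at least $5^{-d}a_{d-1}^{-1/2}$ in the state prepared by
$C_{d-1}$. Amplitude amplification~\cite{BHMT02} detects this in time
$O^*(5^d\sqrt{a_{d-1}}\,(T_{d-1}+\tau_d))$, which is within the claimed bound.
\end{proof}

Minimum finding needs a fixed function to minimize. We therefore choose one short
random seed that determines the estimates of all widths at once.

\begin{lemma}[Width Estimation]\label{lm:estimate}
Let $2^{-n}\le\eps\le1$. One can choose a random seed of $n^{O(1)}$ bits such that,
with probability $1-2^{-\Omega(n)}$, the following holds for all
$i\in I\subseteq[n]$. The seed and $f$ determine a rational number $\Est(I,i)$ of
$O(n)$ bits with
\[
|\Est(I,i)-\Cost(I,i)|\le(\eps/3)\,\Cost(I,i),
\]
and a quantum algorithm computes it in time $\eps^{-3}2^{n/2+O(\sqrt n)}$ and
polynomial space.
\end{lemma}

\begin{proof}
Put $t=4n$, $\delta=\eps/9$ and $s=\lceil3t/\delta^2\rceil$. The seed is a random
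polynomial of degree less than $t$ over a binary field with at least $8s2^n$ and at
most $2^{O(n)}$ elements. Its values, truncated to $n$ bits, form a $t$-wise
independent sequence of uniform assignments. For a given $I$, let $\rho(u)$ be the
row selected by the $u$-th assignment.

Call the seed \emph{good} if \eqref{eq:tail} holds for
$X=|\{u\le m:\rho(u)\in Y\}|$ for all $i\in I\subseteq[n]$, all powers of two
$m\le8s2^n$, and all sets $Y$ of one of the following two kinds:
\begin{enumerate}
\item[(a)] the live rows of rank at most $r$, for some $r\in[K]$;
\item[(b)] the earlier copies of a given row.
\end{enumerate}
There are $O(n^24^n)$ conditions, so the seed is good with probability
$1-2^{-\Omega(n)}$. Fix a good seed and a pair $(I,i)$, and let $W=\Cost(I,i)$.

\emph{The estimate.} Let $X_m$ be the number of $u\le m$ such that $\rho(u)$ is a
leader, and let $\mu_m=mW/K$. By (a) with $r=1$ and $\eta=\delta$,
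\begin{equation}\label{eq:leaders}
|X_m-\mu_m|\le\delta\mu_m+\delta s.
\end{equation}
We compute $X_m$ for $m=1,2,4,\dots$ until $X_m\ge s$ or $m\ge4sK$, and then set
$\Est(I,i)=KX_m/m$. If $W=0$, the estimate is exact. If $W\ge1$, either stopping
condition implies $\mu_m\ge s/2$. Then \eqref{eq:leaders} gives
$|X_m-\mu_m|\le3\delta\mu_m$, which is the claimed accuracy.

Every $m$ that we examine satisfies
\begin{equation}\label{eq:examined}
m\le8sK,\qquad \mu_m\le4s,\qquad X_m\le6s.
\end{equation}
Indeed, $\mu_1\le1$, and for $m>1$ we have $X_{m/2}<s$, so that $\mu_{m/2}\le2s$ by
\eqref{eq:leaders}.

\emph{Computing $X_m$.} Put $\Delta=2^{\lceil\sqrt n\rceil}$, and let $d\ge1$ be
the least integer with $\Delta^d\ge K$, so that $d=O(\sqrt n)$. For $1\le j<d$, let
$A_j$ be the set of $u\le m$ such that $\rho(u)$ is live and none of
$\rho(1),\dots,\rho(\Delta^j)$ is an earlier copy of $\rho(u)$. Let $A_d$ be the
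set of $u\le m$ such that $\rho(u)$ is a leader. These sets are nested, and
$|A_d|=X_m$. We test membership by searching for an earlier copy, among the first
$\Delta^j$ samples if $j<d$ and among all rows if $j=d$. This takes time
$\tau_j=O^*(\sqrt{\Delta^jL})$.

Let $1\le j<d$. By (b) with $\eta=1/2$, a row that has more than $12tK/\Delta^j$
earlier copies has one among the first $\Delta^j$ samples. Hence, for $u\in A_j$,
the row $\rho(u)$ is live and has rank at most $13tK/\Delta^j$. There are at most
$13tKW/\Delta^j$ such rows. By (a) with $\eta=1/2$ and by \eqref{eq:examined},
\[
|A_j|\le\frac32\cdot\frac{13tK\mu_m}{\Delta^j}+6t\le\frac{84tsK}{\Delta^j}.
\]
We can thus apply Lemma~\ref{lm:filter} with $a_j=\min\{m,\,84tsK/\Delta^j\}$. Each
term $\tau_j\sqrt{a_{j-1}}$ is $O^*(\sqrt{s\Delta KL})$, so one emptiness test
takes time $\sqrt s\,2^{n/2+O(\sqrt n)}$.

The same bound holds if $A_d$ is intersected with an interval. By binary search, we
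can therefore visit the elements of $A_d$ in increasing order with $O(n)$ tests
each, storing only the current element and a counter. Since $|A_d|\le6s$ and
$s=O(n/\eps^2)$, the total time is as claimed.
\end{proof}

\subsection{Finding the Ordering}

Let $c$ be either $\Cost$ or $\Est$. For $I\subsetneq J\subseteq[n]$, let
$\opt(I,J)$ be the minimum of $\sum_k c(I\cup\{i_1,\dots,i_k\},i_k)$ over all
orderings $i_1,i_2,\dots$ of $J\setminus I$. If $J\setminus I=\{i\}$, this is
$c(J,i)$. Splitting the sum shows that, for any $0<m'<|J\setminus I|$,
\begin{equation}\label{eq:split}
\opt(I,J)=\min_{I\subset H\subset J,\ |J\setminus H|=m'}
\bigl(\opt(I,H)+\opt(H,J)\bigr).
\end{equation}
We evaluate \eqref{eq:split} recursively by quantum minimum finding. An ordering
that attains $\opt(\emptyset,[n])$ is recovered by fixing the best $H$ and treating
the two parts in turn.

\begin{lemma}\label{lm:order}
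In polynomial space, one can find an ordering whose OBDD has size at most $1+\eps$
times the minimum in time $\eps^{-3}2^{3n/2+O(\sqrt n)}$, and an optimal ordering
in time $O(4.21^n)$.
\end{lemma}

\begin{proof}
For the first claim we may assume $\eps\ge2^{-n}$, since all sizes are integers
less than $2^n$. Take $c=\Est$. By Lemmas~\ref{lm:structure}
and~\ref{lm:estimate}, an ordering that is optimal for $\Est$ is within a factor
$(1+\eps/3)/(1-\eps/3)\le1+\eps$ of the minimum size. For $m=|J\setminus I|$, take
$m'=\lfloor m/2\rfloor$. The number of evaluations of $\Est$ then satisfies
$E(m)\le n^{O(1)}2^{m/2}E(\lceil m/2\rceil)$. Thus $E(n)\le2^{n+O(\log^2n)}$, which
gives the time bound. The recursion has depth $O(\log n)$, so the space is
polynomial.

For the second claim take $c=\Cost$. We compute $\Cost(J,i)$ by testing each row
for being a leader, in total time $O^*(K\sqrt{KL})=O^*(2^{n/2}2^{n-|J|})$. Since
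the lower levels are more expensive, we split unevenly, with
$m'=\lfloor\kappa m\rfloor$ and $\kappa=11/15$. The depth is still $O(\log n)$.
Writing the time for $\opt(I,J)$ as $F(m)\,2^{n/2}2^{n-|J|}$, we have
$F(1)=n^{O(1)}$ and
\[
F(m)\le n^{O(1)}\,2^{\mathbf H(\kappa)m/2}\bigl(F(m')+2^{m'}F(m-m')\bigr).
\]
Let $\gamma=1.571$. Then $\mathbf H(\kappa)/2<0.4184$, while both
$(1-\kappa)\gamma$ and $\kappa(\gamma-1)$ exceed $0.4187$. Hence
\[
\mathbf H(\kappa)/2+\kappa\gamma\le\gamma
\qquad\text{and}\qquad
\mathbf H(\kappa)/2+\kappa+(1-\kappa)\gamma\le\gamma .
\]
Induction on the depth gives $F(n)\le2^{\gamma n+O(\log^2n)}$. The total time is
$2^{2.071n+o(n)}=O(4.21^n)$.
\end{proof}

\subsection{Writing Out the Diagram}\label{sec:write}

\begin{lemma}\label{lm:write}
Given $\pi$ and an integer $1\le M\le2^n$, an annotated listing of $\B(f,\pi)$ can
be output in space $O^*(M)$ and time $O^*(2^{3n/2}/\sqrt M)$ in the QRAM model. No
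QRAM is needed if $M=1$. A deterministic algorithm does the same in time
$O^*(4^n/M)$.
\end{lemma}

\begin{proof}
We first show how to find the first copy of each of $m\le\min\{2M,K\}$ given rows
of a matrix. Sort these rows by their contents and group the equal ones, in time
$O^*(m\sqrt L)$. Any row can now be matched with its group, if it has one, by
binary search in time $O^*(\sqrt L)$.

For each group we keep an interval of indices that contains its first copy, and we
halve all intervals in each of $\log K$ rounds. Within a round, a row is marked if
its group has not been handled yet and the row lies in the left half of that
group's interval. We repeatedly search for a marked row and assign the left half to
its group. When no marked row remains, the other groups take their right halves.
While $j$ groups have marked rows, a search takes $O^*(\sqrt{K/j})$ tests. A round
thus takes $O^*(\sqrt{mK})$ tests, and the total time is
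$O^*(\sqrt{mKL})=O^*(\sqrt{M2^n})$. Deterministically, sorting followed by one scan
of the matrix takes time $O^*(2^n)$.

Now give the node of the leader $b$ at level $\ell$ the name $(\ell,b)$, and
annotate it with $b$ extended by zeros. Process the rows of each level in batches
of $M$, and find the leaders in a batch by the above procedure. To find the
$c$-child of a leader, substitute $c$ for $x_{\pi[\ell]}$, and then substitute $0$
for the following variables until the row becomes live at its level or no variable
remains. The child is the first copy of that live row, or a terminal. A batch
therefore needs at most $n$ calls of the procedure, and there are $O(n2^n/M)$
batches.
\end{proof}

For a prescribed ordering and annotated output, Lemma~\ref{lm:write} matches both
bounds of Theorem~\ref{th:lower}, up to a factor $2^{o(n)}$, for all space bounds
from $n^{O(1)}$ to $2^n$.

\subsection{The Final Algorithms}

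Theorem~\ref{th:upper} follows from Lemma~\ref{lm:order} and Lemma~\ref{lm:write}
with $M=1$. For Theorem~\ref{th:separation} we also use the following result. The
algorithm behind it accesses the costs only by evaluating them.

\begin{lemma}[Ambainis et al.~{\cite[Sec.~3.2]{ABI19}}]\label{lm:abi}
In the QRAM model, $\opt(I,J)$ and an ordering that attains it can be computed with
bounded error using $O^*(1.817^{|J\setminus I|})$ evaluations of $c$, other
operations and space.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:separation}]
Take $c=\Est$. Apply \eqref{eq:split} once with $m'=\lfloor n/2\rfloor$, and solve
both halves by Lemma~\ref{lm:abi}. The space is $O^*(1.817^{n/2})=O(1.348^n)$, and
the time is
\[
2^{n/2}\cdot1.817^{n/2}\cdot2^{n/2+O(\sqrt n)}=O(2.696^n).
\]
Lemma~\ref{lm:write} with $M=\lceil1.3^n\rceil$ writes the listing within the same
bounds. For a classical algorithm with $S=O(2^{n/2})$, Theorem~\ref{th:lower} gives
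$T\ge2^{3n/2-O(\log^2n)}=\Omega(2.828^n)$.
\end{proof}

\section{Lower Bound for Duplicate Removal}\label{sec:list}

Let $N=128R$. In \emph{duplicate removal}, the input is a list
$\xi\in\{0,1,\dots,R\}^N$, accessed through the oracle
$\ket{i,z}\mapsto\ket{i,z\oplus\xi_i}$. The algorithm must output every nonzero
value that occurs in $\xi$ exactly once, in any order, and nothing else. The
reduction in Section~\ref{sec:obdd} needs the following form of the tradeoff. The
case $D=0$ is that of a single bounded-error algorithm.

\begin{theorem}\label{th:list}
Consider at most $2^D$ algorithms for duplicate removal, each with time $T$ and
space $S$. Suppose that on every list their success probabilities sum to at least
$2/3$. If they are quantum, then $T^2(S+D+\log N)=\Omega(N^3)$. If they are
classical, then $T(S+D+\log N)=\Omega(N^2)$.
\end{theorem}

\subsection{Random Lists and Weights}

Let $y=(y_{iv})_{i\in[N],v\in[R]}$ be independent Poisson variables of mean $1/N$.
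We regard $y_{iv}$ as the number of tokens of value $v$ at position $i$. Put
$|y_i|=\sum_vy_{iv}$ and $c_v=\sum_iy_{iv}$. The $c_v$ are independent Poisson
variables of mean one. Given $c_v$, the positions of the tokens of value $v$ are
independent and uniform. The list is defined by $\xi_i=v$ if position $i$ holds
exactly one token and its value is $v$, and by $\xi_i=0$ if $|y_i|\neq1$.

The \emph{weight} of a set $V\subseteq[R]$ is $\wt(V)=\prod_{v\in V}w(c_v)$, where
\[
w(0)=0,\qquad w(1)=1.1,\qquad w(2)=0.85,\qquad w(c)=1\quad(c\ge3).
\]

\begin{lemma}\label{lm:heavy}
Let $V^*$ be the set of nonzero values in $\xi$. Then
$\Pr[\wt(V^*)\ge e^{R/500}]\ge1/50$.
\end{lemma}

\begin{proof}
Every $v\in V^*$ has $c_v\ge1$. For each $v$, we have
$\Pr[v\in V^*,c_v=1]\ge e^{-1}e^{-R/N}$ and $\Pr[v\in V^*,c_v=2]\le e^{-1}/2$.
Hence
\[
\E\ln\wt(V^*)\ge\frac Re\Bigl(e^{-1/128}\ln1.1+\tfrac12\ln0.85\Bigr)
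\ge\frac R{250}.
\]
Since $\ln\wt(V^*)\le R/10$ always holds, the probability $p$ in the statement
satisfies $R/250\le R/500+pR/10$.
\end{proof}

\subsection{The Weight of a Short Computation}

In this subsection the space is unbounded, and the initial state is independent of
the input. Expectations are over $y$ and the outcomes of the algorithm. We start
with the classical case, which explains the choice of $w$.

\begin{lemma}\label{lm:classical}
If a classical algorithm makes at most $N/3$ queries and outputs a set $V$, then
$\E\,\wt(V)\le1$.
\end{lemma}

\begin{proof}
Condition on the random bits and on all tokens at the queried positions. This fixes
$V$. The $c_v$ remain independent, and each is a known number $k_v$ plus a Poisson
variable of mean $\lambda\in[2/3,1]$. If $k_v=0$, then
$\E\,w(c_v)\le1+e^{-\lambda}(0.1\lambda-1)\le1$. If $k_v=1$, then
$\E\,w(c_v)=1+e^{-\lambda}(0.1-0.15\lambda)\le1$. If $k_v\ge2$, then $w(c_v)\le1$.
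\end{proof}

\begin{lemma}[Quantum Weight Lemma]\label{lm:quantum}
If a quantum algorithm makes at most $q$ queries and outputs a set $V$, then
$\E\,\wt(V)\le4e^{q^2/R}$.
\end{lemma}

To prove this, we consider bounded functions $\phi$ of $y$ with values in a
finite-dimensional Hilbert space, and put $\|\phi\|^2=\E|\phi(y)|^2$. Let $e_{iv}$
denote one token of value $v$ at position $i$. Define
\[
(s_{iv}\phi)(y)=\phi(y+e_{iv}),\qquad
\partial_v\phi=\frac1N\sum_{i\in[N]}(s_{iv}\phi-\phi).
\]
These operators commute with each other and with linear maps that do not depend on
$y$. For $J\subseteq[R]$, put $\partial_J=\prod_{v\in J}\partial_v$ and
$s_{iJ}=\prod_{v\in J}s_{iv}$. Our progress measures are
\[
\Lambda_j(\phi)=\Bigl(\sum_{|J|=j}\|\partial_J\phi\|^2\Bigr)^{1/2}
\qquad(0\le j\le R).
\]
The next lemma shows that weight can be gained only through these quantities, and
the one after it shows that they grow slowly.

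\begin{lemma}\label{lm:column}
For every bounded $\phi$ and every $V\subseteq[R]$,
$\ \E\bigl[\wt(V)|\phi|^2\bigr]\le\sum_{J\subseteq V}\|\partial_J\phi\|^2$.
\end{lemma}

\begin{proof}
We first treat $V=\{v\}$. Condition on the tokens of all other values. Let
$\phi_0$, $\phi_1(i)$ and $\phi_2(i,i')$ be the values of $\phi$ when $v$ has no
token, one token at $i$, and two tokens at $i$ and $i'$, respectively. Norms and
means of these functions refer to independent uniform $i,i'\in[N]$. Put
\[
g(i)=\E_{i'}\phi_2(i,i'),\qquad \bar g=\E_ig(i),\qquad
\eta_0=|\E_i\phi_1(i)-\phi_0|,\qquad \eta_1=\|g-\phi_1\|.
\]
The events $c_v=0,1,2$ have probabilities $1/e$, $1/e$ and $1/(2e)$. Therefore
\begin{align}
\E\bigl[w(c_v)|\phi|^2\bigr]-\|\phi\|^2
&=\frac1e\Bigl(-|\phi_0|^2+\frac1{10}\|\phi_1\|^2-\frac3{40}\|\phi_2\|^2\Bigr),
\label{eq:gain}\\
\|\partial_v\phi\|^2&\ge\frac1e(\eta_0^2+\eta_1^2).\label{eq:loss}
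\end{align}
Since $\phi_2$ is symmetric, its projections onto the constants, the mean-zero
functions of $i$ and the mean-zero functions of $i'$ are $\bar g$, $g(i)-\bar g$
and $g(i')-\bar g$. These subspaces are orthogonal, so
\[
\|\phi_2\|^2\ge|\bar g|^2+2\|g-\bar g\|^2=2\|g\|^2-|\bar g|^2.
\]
We also have $\|\phi_1\|\le\|g\|+\eta_1$ and
$|\bar g|\le|\phi_0|+\eta_0+\eta_1$. It follows that
\begin{align*}
\|\phi_1\|^2\le\frac32\|g\|^2+3\eta_1^2
&\le\frac34\|\phi_2\|^2+\frac34|\bar g|^2+3\eta_1^2\\
&\le\frac34\|\phi_2\|^2+\frac94\bigl(|\phi_0|^2+\eta_0^2+\eta_1^2\bigr)+3\eta_1^2.
\end{align*}
When this is substituted into \eqref{eq:gain}, the terms in $\phi_2$ cancel, the
coefficient of $|\phi_0|^2$ stays negative, and the rest is at most the right-hand
side of \eqref{eq:loss}. Averaging over the other values gives
\begin{equation}\label{eq:onevalue}
\E\bigl[w(c_v)|\phi|^2\bigr]\le\|\phi\|^2+\|\partial_v\phi\|^2.
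\end{equation}

For general $V\ni v$, apply \eqref{eq:onevalue} to
$\sqrt{\wt(V\setminus\{v\})}\,\phi$. The factor $\wt(V\setminus\{v\})$ does not
depend on the tokens of value $v$, so it commutes with $\partial_v$. The lemma
follows by induction on $|V|$, applied to $\phi$ and to $\partial_v\phi$.
\end{proof}

\begin{lemma}\label{lm:query}
Let $\mathcal O\phi$ be the function obtained by applying the oracle for $\xi(y)$
to $\phi(y)$, and let $\beta=\sqrt{8/N}$. Then
\[
\Lambda_j(\mathcal O\phi)\le\sum_{k=0}^j\binom jk^{1/2}\beta^k\,\Lambda_{j-k}(\phi).
\]
\end{lemma}

\begin{proof}
Write $\mathcal O=\sum_i\ket i\bra i\otimes U_i$. The unitary $U_i$ depends only on
the tokens at position $i$, and it is the identity if $|y_i|\ge2$. If an
operator-valued function $U$ depends only on the tokens at position $i$, the
definition of $\partial_v$ gives
\[
\partial_v(U\chi)=U\,\partial_v\chi+\frac1N\,(s_{iv}U-U)\,s_{iv}\chi .
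\]
The function $s_{iv}U-U$ again depends only on position $i$, so we can iterate this
rule. With $U_{i,P}=\bigl(\prod_{v\in P}(s_{iv}-1)\bigr)U_i$, we obtain
\begin{equation}\label{eq:leibniz}
\partial_J(\mathcal O\phi)=\sum_{P\subseteq J}B_P\,\partial_{J\setminus P}\phi,
\qquad\text{where}\quad
B_P\chi=N^{-|P|}\sum_i\ket i\otimes U_{i,P}\,s_{iP}\chi_i
\end{equation}
for $\chi=\sum_i\ket i\otimes\chi_i$. We claim that, for every $k$,
\begin{equation}\label{eq:B}
\sum_{|P|=k}\|B_P\chi\|^2\le\beta^{2k}\|\chi\|^2.
\end{equation}
For $k=0$ this holds because $B_\emptyset=\mathcal O$. Let $|P|=k\ge1$. Then
$U_{i,P}$ has operator norm at most $2^k$. It vanishes if $|y_i|\ge2$, being an
alternating sum of identities. Moreover, Poisson variables of mean $1/N$ satisfy
$\E[s_{iP}F]=N^k\,\E[F\prod_{v\in P}y_{iv}]$ for every $F\ge0$. Applying this to
$F=\mathbf 1[|y_i|\le k+1]\,|\chi_i|^2$, we get
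\[
\|B_P\chi\|^2\le\Bigl(\frac4N\Bigr)^k\sum_i
\E\Bigl[\mathbf 1[|y_i|\le k+1]\;|\chi_i|^2\prod_{v\in P}y_{iv}\Bigr].
\]
If $|y_i|\le k+1$, then
$\sum_{|P|=k}\prod_{v\in P}y_{iv}\le\binom{|y_i|}k\le k+1\le2^k$. This
proves~\eqref{eq:B}.

Finally, group the terms of \eqref{eq:leibniz} by $k=|P|$. By the Cauchy--Schwarz
inequality and \eqref{eq:B},
\[
\sum_{|J|=j}\Bigl\|\sum_{P\subseteq J,\,|P|=k}B_P\,\partial_{J\setminus P}\phi\Bigr\|^2
\le\binom jk\sum_{|J'|=j-k}\ \sum_{|P|=k}\|B_P\,\partial_{J'}\phi\|^2
\le\binom jk\beta^{2k}\Lambda_{j-k}(\phi)^2 .
\]
The triangle inequality over $k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:quantum}]
Purify the initial state and defer all measurements. The algorithm then starts from
a fixed unit vector, alternates input-independent isometries with queries, and
measures its final state $\psi(y)$ with orthogonal projectors $\Pi_V$. By
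Lemma~\ref{lm:column},
\begin{equation}\label{eq:final}
\E\,\wt(V)=\sum_V\E\bigl[\wt(V)|\Pi_V\psi|^2\bigr]
\le\sum_V\sum_{J\subseteq V}\|\Pi_V\partial_J\psi\|^2
\le\sum_{j=0}^R\Lambda_j(\psi)^2 .
\end{equation}

Fix $j\le R$ and follow the quantity
$\Gamma(\phi)=\max_{j'\le j}2^{j'}\Lambda_{j'}(\phi)$ through the computation.
Initially $\Gamma=1$, because each $\partial_v$ annihilates constants. The
isometries leave $\Gamma$ unchanged. Note that $2\beta\sqrt j\le2\beta\sqrt R=1/2$
and $\binom{j'}k\le j^k$. By Lemma~\ref{lm:query}, a query therefore multiplies
$\Gamma$ by at most
\[
\sum_{k\ge0}(2\beta\sqrt j)^k\le e^{4\beta\sqrt j}.
\]
Since $16\beta^2=1/R$, we conclude that
\[
\Lambda_j(\psi)^2\le4^{-j}e^{8q\beta\sqrt j}\le4^{-j}e^{j+16q^2\beta^2}
=(e/4)^j\,e^{q^2/R}.
\]
The lemma follows from \eqref{eq:final} and $\sum_j(e/4)^j<4$.
\end{proof}

\subsection{The Tradeoff}

\begin{proof}[Proof of Theorem~\ref{th:list}]
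We have $T\ge R$, since some lists require $R$ outputs, and we may assume
$T\le N^2$. Put $S'=S+D+\ln(300T)=O(S+D+\log N)$. By Lemma~\ref{lm:heavy} and
averaging, one of the algorithms satisfies
\begin{equation}\label{eq:event}
\Pr\bigl[\text{the output is correct and }\wt(V^*)\ge e^{R/500}\bigr]\ge2^{-D}/75 .
\end{equation}
Cut this algorithm into $m=\lceil T/q\rceil$ slices of at most $q$ steps, and let
$V_k$ be the set of values output in slice $k$. In a correct run the sets $V_k$
partition $V^*$. Thus the event in \eqref{eq:event} implies that
$\wt(V_k)\ge e^{R/(500m)}$ for some $k$.

Suppose that the algorithm is quantum. For each $y$, the memory at the start of a
slice is a density matrix on $S$ qubits, so it is at most $2^S$ times the maximally
mixed state in the semidefinite order. Hence each output of the slice is at most
$2^S$ times as likely as it would be if the slice started from the maximally mixed
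state. By Lemma~\ref{lm:quantum}, $\E\,\wt(V_k)\le2^S\cdot4e^{q^2/R}$. Markov's
inequality and the union bound give
\[
2^{-D}/75\le m\cdot2^S\cdot4e^{q^2/R}\cdot e^{-R/(500m)},
\qquad\text{and so}\qquad
\frac R{500m}\le S'+\frac{q^2}R .
\]
Choose $q=\lceil\sqrt{RS'}\rceil$. Then $m\ge R/(2500S')$. If $m\ge2$, we get
$T\ge qm/2=\Omega(R^{3/2}/\sqrt{S'})$. If $m=1$, then $S'=\Omega(R)$, and $T\ge R$.
In both cases $T^2S'=\Omega(R^3)$.

For a classical algorithm, take $q=\lfloor N/3\rfloor$ and use
Lemma~\ref{lm:classical} with a uniformly random initial memory. The same argument
gives $m\ge R/(500S')$, and hence $TS'=\Omega(R^2)$.
\end{proof}

\begin{remark}
Duplicates can be dropped from a sorted stream with $O(\log N)$ extra bits.
Theorem~\ref{th:list} thus also gives the sorting tradeoff $T^2S=\Omega(N^3)$
of~\cite{KSW07} for $S\ge\log N$, with no assumption on when the outputs are
produced.
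\end{remark}

\section{Lower Bound for OBDD Construction}\label{sec:obdd}

We encode a list in a truth table so that its distinct values appear as nodes at
level $h=\lceil\log n\rceil+1$. Since the algorithm chooses the ordering, we
include one copy of the list for each choice of the bottom $h$ variables. We assume
that $n$ is sufficiently large.

\subsection{Encoding a List}

For $Z\subseteq[n]$, a \emph{$Z$-subcube} is the set of assignments that take given
values outside $Z$. A \emph{type} is a pair $\sigma=(Z,z)$ with $|Z|=h$ and
$z\in Z$. There are at most $n^h$ types. The type of an ordering $\pi$ is
$(\{\pi[1],\dots,\pi[h]\},\pi[h])$.

A greedy choice gives at least $2^n/(n+1)^{3h}$ assignments with pairwise Hamming
distances greater than $3h$. Let $G$ be the largest integer with
$128G^2n^h\le2^n/(n+1)^{3h}$, and put $R=G^2$ and $N=128R$. Then
\[
G\le2^{n/2}\qquad\text{and}\qquad N=2^{n-O(\log^2n)}.
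\]
For each type $\sigma=(Z,z)$ and each $i\in[N]$, take a different one of these
assignments, and let $Q_{\sigma,i}$ be the $Z$-subcube that contains it. By the
distance condition, a subcube of dimension $h$ meets at most one of the
$Q_{\sigma,i}$. In particular, the $Q_{\sigma,i}$ are disjoint.

Let $\sigma=(Z,z)$, where $z$ is the $j$-th smallest element of $Z$. Choose $2G$
distinct functions $g^\sigma_{c,\alpha}$, for $c\in\{0,1\}$ and $\alpha\in[G]$, of
the variables in $Z\setminus\{z\}$, each with exactly $2^{h-2}+j$ ones in its truth
table. This is possible because $2^{h-1}\ge n$ and $j\le h$, so there are at least
$2^n/n^{O(1)}$ such functions. Identify $[R]$ with $[G]^2$. For
$v=(\alpha_0,\alpha_1)$, let $g^\sigma_v$ be the function of the variables in $Z$
that equals $g^\sigma_{c,\alpha_c}$ when $x_z=c$. It depends on $x_z$ and has
exactly $2^{h-1}+2j$ ones.

Given a list $\xi$, define $f_\xi$ to be $g^\sigma_{\xi_i}$ on $Q_{\sigma,i}$
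whenever $\xi_i\ne0$, and to be zero everywhere else. A query to $f_\xi$ can be
simulated with two queries to $\xi$ and $O(n)$ extra qubits.

\begin{lemma}\label{lm:embed}
Let $\pi$ have type $\sigma=(Z,z)$, and let $v\in[R]$. Then $\B(f_\xi,\pi)$ has
exactly one node representing $g^\sigma_v$ if $v$ occurs in $\xi$, and none
otherwise. The assignments whose paths visit this node are those in the subcubes
$Q_{\sigma,i}$ with $\xi_i=v$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lm:structure}, it suffices to show that the $Z$-subcubes on which
$f_\xi$ equals $g^\sigma_v$ are exactly the $Q_{\sigma,i}$ with $\xi_i=v$. These
subcubes have that property by definition. Conversely, let $Q$ have it. Then
$f_\xi$ is one on more than half of $Q$. Since $Q$ meets at most one
$Q_{\sigma',i}$, their intersection is more than half of $Q$. The intersection is a
subcube, so $Q=Q_{\sigma',i}$ and $\sigma'=(Z,z')$ for some $z'$. Counting the ones
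shows that $z'=z$. Thus $g^\sigma_{\xi_i}=g^\sigma_v$, which means that $\xi_i=v$.
\end{proof}

\subsection{Decoding the Listing}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We run the given algorithm on $f_\xi$ and translate each record when it is emitted.
The translation depends on a \emph{key}, and each key defines one algorithm for
duplicate removal. The key is built into the operations of that algorithm, so it
takes no space.

If the listings are annotated, a key is a type $\sigma=(Z,z)$. When a record has
the variable $x_z$ and its annotation lies in some $Q_{\sigma,i}$, we query $\xi_i$
and output it if it is nonzero. Other records are ignored. By
Lemma~\ref{lm:embed}, a correct listing for an ordering of type $\sigma$ is
translated into a correct solution of duplicate removal. The number of keys is at
most $2^D$ with $D=O(\log^2n)$.

If the listings are not annotated, a key consists of a type $\sigma=(Z,z)$ and a
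table that gives each of the $2G$ functions $g^\sigma_{c,\alpha}$ either a name of
its own or no name. When a record has the variable $x_z$ and its children bear the
names of $g^\sigma_{0,\alpha_0}$ and $g^\sigma_{1,\alpha_1}$, we output
$(\alpha_0,\alpha_1)$. Consider a correct listing for an ordering of type $\sigma$.
Since the OBDD is reduced, each $g^\sigma_{c,\alpha}$ is represented by at most one
node. The key that records the names of these nodes translates the listing
correctly, again by Lemma~\ref{lm:embed}. Here $D=Gn^{O(1)}=O^*(2^{n/2})$.

In both cases every correct listing is translated correctly by some key. Hence, on
every list, the success probabilities of the resulting algorithms sum to at least
$2/3$. They have time $O(T)$ and space $S+n^{O(1)}$, and
$S+n^{O(1)}+D=O^*(S^\star)$. The theorem now follows from Theorem~\ref{th:list} and
$N=2^{n-O(\log^2n)}$.
\end{proof}

\begin{remark}
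Annotations are used only to keep the key short. The bounds with $S^\star=S$ also
hold for plain listings in which the name of a node is a fixed function of the
subfunction it represents and of $n^{O(1)}$ further bits common to the whole
listing, such as the ordering and the seed of a hash function. These bits then
replace the table in the key.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have shown that a quantum computer with polynomially many qubits can construct
an OBDD within any fixed factor $1+\eps$ of the minimum size in time
$2^{3n/2+o(n)}$. For annotated output, no quantum algorithm has a smaller
time--space product, up to a factor $2^{o(n)}$, and every classical algorithm has
product at least $2^{2n-o(n)}$. For plain listings, a provable quantum speedup
remains at space $O(1.348^n)$.

Several questions are open. The first is the best time--space product for exact
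minimization. Lowering the base $4.21$ below $4$ would give a provable quantum
advantage for the exact problem with annotated output. The second is whether the
term $2^{n/2}$ can be removed for plain listings. It arises because the names of
the children carry about that much information. The third is whether the curve
$T^2S=2^{3n}$ can be attained with exponential space when the ordering has to be
optimized, as it can when the ordering is prescribed.

\end{document}
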